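# Bayesian Optimisation over Arbitrary Kernel Families: The Optimal Value at Polynomial Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel functional optimisation places a Gaussian process prior on the score of a kernel and searches along a few directions at a time. Its guarantees require a small effective dimension, which draws from that prior do not have. We determine what can be achieved without this requirement. Let the admissible candidates form an arbitrary compact subset of the unit sphere in $\mathbb R^N$, and let the budget satisfy $N^k\ll T\ll (N/\log N)^{k+1}$. To leading order, the Bayes-optimal value is that of a search along a bounded number of adaptively chosen directions, guided by Taylor expansions of order $k$. The optimal learning curve is therefore a staircase on every domain. For $k=1$ we identify its height as a Gaussian width with deadlines. On the hypercube this height is the algorithmic threshold of Ising spin glasses, which thus limits every algorithm making $o(N^2/\log^2N)$ queries, regardless of stability or running time.

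## 1 Introduction

Scoring a kernel means training a model, so kernel selection is an expensive black-box problem. Kernel Functional Optimisation (KFO) (Anjanapura Venkatesh et al., 2021) addresses it with Bayesian Optimisation (BO). A kernel is encoded by $N$ coefficients, its score receives a Squared Exponential (SE) prior, and the search runs through low-dimensional subspaces.

The analysis of KFO, like those of Kirschner et al. (2019) and Shilton et al. (2020), assumes that the score varies in only a few directions. A draw from the prior varies in all $N$ directions. The information gain rate $(\log T)^{N+1}$ of Srinivas et al. (2012) is then uninformative at polynomial budgets. Two questions remain: how good a kernel can $T$ evaluations find, and is anything lost by using few directions? The answer cannot rely on symmetry, because positive definiteness and other modelling constraints cut out a complicated set of coefficients.

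The closest results concern spin glasses, which are isotropic Gaussian processes on the sphere or the hypercube. The algorithms of Subag (2021), Montanari (2019) and El Alaoui et al. (2021) reach a threshold called ALG; on the hypercube this assumes that a variational problem has a minimiser. Huang and Sellke (2021) prove that Lipschitz algorithms cannot exceed ALG in even models, and Huang and Sellke (2023) treat products of spheres. Celentano et al. (2020) and Benning and Döring (2026) analyse first-order methods with a fixed number of steps. Simchowitz et al. (2018) prove query lower bounds for quadratic objectives, and Ghorbani et al. (2021) find a staircase for kernel regression. None of these results covers arbitrary adaptive optimisers on arbitrary domains.

Our contributions are as follows.

- On every domain, we reduce all algorithms with $o((N/\log N)^{k+1})$ queries to a subspace search whose number of rounds does not depend on $N$. We implement that search with any budget $T\gg N^k$ of noisy evaluations.
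- We give a formula, valid on every domain, for the optimal value between $N$ and $N^2/\log^2N$ queries.
- We evaluate the formula on the hypercube and, at long lengthscales, on any convex cone of kernels.

## 2 Background

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\pi_V$ for the orthogonal projection onto a subspace $V\subseteq\mathbb R^N$. The vector $b$ is standard Gaussian in $\mathbb R^N$. Constants $C$ depend only on the prior, the order $k$ and the noise level.

### 2.1 Gaussian Process Model on Kernel Functionals

Fix a non-constant entire function $\xi(r)=\sum_{p\ge0}c_pr^p$ with $c_p\ge0$. The objective is the centred Gaussian process with covariance $\xi(\langle x,x'\rangle)$, *i.e.*,

$$f(x)=\langle g,\Phi(x)\rangle,\qquad \Phi(x)=\bigoplus_p\sqrt{c_p}\,x^{\otimes p}\in\mathcal H=\bigoplus_p(\mathbb R^N)^{\otimes p},$$

where $g$ has independent standard Gaussian coordinates. The **domain** $\mathcal X$ is any non-empty compact subset of the unit sphere.

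In KFO, the hyper-RKHS distance between two kernels is the Euclidean distance between their whitened coefficient vectors. Hyper-GP draws concentrate on a sphere, which we rescale to radius one. The SE process with lengthscale $\ell$ is $e^{(1-|x|^2)/2\ell^2}f(x)$ with $\xi(r)=e^{(r-1)/\ell^2}$, so it fits our model. The positive definite kernels form a closed convex cone of coefficient vectors.

### 2.2 Bayesian Optimisation with a Budget

An algorithm makes $T$ adaptive queries and returns $x\in\mathcal X$. It may use randomness and unlimited computation. We consider the supremum of $\mathbb Ef(x)/\sqrt N$ under two kinds of access.

- $\mathrm{Val}_{\rm pt}(T)$: a query returns $f$ at a point of the unit ball, plus independent Gaussian noise of variance at most a fixed $\sigma^2$.
- $\mathrm{Val}_{\rm lin}(T)$: a query returns $\langle g,a\rangle$ exactly, for any chosen $a\in\mathcal H$.

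Linear queries include function values and partial derivatives, so $\mathrm{Val}_{\rm pt}\le\mathrm{Val}_{\rm lin}$.

## 3 Framework

### 3.1 Subspace Search of Order $k$

Let $J(V)\subseteq\mathcal H$ be the closed span of the elementary tensors whose factors each lie in $V$ or $V^\perp$, with at most $k$ factors in $V^\perp$. It increases with $V$. Let $P_V$ be the projection onto $J(V)$. The posterior mean of $f$ given $P_Vg$ is the Taylor expansion of $f$ about $V$:

$$f_V(x)=\langle P_Vg,\Phi(x)\rangle=\sum_{j\le k}\frac1{j!}D^jf(\pi_Vx)\big[(x-\pi_Vx)^{\otimes j}\big].$$

In **subspace search**, a player starts from $V=\{0\}$ and always knows $P_Vg$. In each of $L$ rounds the player adds one direction to $V$. The player then returns $x\in\mathcal X$. Let $\mathrm{Sub}_k(L)$ be the supremum of $\mathbb Ef(x)/\sqrt N$.

For a continuous function $u$ on $\mathcal X$, let $Q_n(u,V,z)$ be the optimal expectation of $u(x)+(f-f_V)(x)$ when $n$ rounds remain and the next direction is $z$. Algorithm 1 runs the search from noisy evaluations.

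**Algorithm 1** Subspace Search from Noisy Evaluations

Input: order $k$, number of rounds $L$, inverse temperature $\beta$

1. Set $V=\{0\}$
2. **for** $n=L,\dots,1$ **do** (outer-loop)
3. &emsp;Compute an estimate $\hat f$ of $f_V$ as in Appendix A.2 (inner-loop)
4. &emsp;Draw a unit vector $z\perp V$ with density proportional to $\exp(\beta\sqrt N\,Q_n(\hat f,V,z))$, and add it to $V$
5. **end for**
6. Update $\hat f$, and draw $x$ from a finite net of $\mathcal X$ with weights $\exp(\beta\sqrt N\hat f(x))$

### 3.2 Gaussian Width with Deadlines

Let $B$ be a standard Brownian motion in $\mathbb R^N$ for a filtration $(\mathcal B_t)$. Call a random point $x\in\mathcal X$ *admissible* if, for every $q\in[0,1]$, some $\mathcal B_{\xi'(q)}$-measurable vector $z_q$ satisfies $|x-z_q|^2\le1-q$ almost surely. Define

$$\mathrm W(\mathcal X)=\frac1{\sqrt N}\sup\ \mathbb E\langle B_{\xi'(1)},x\rangle, \tag{1}$$

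where the supremum is over filtrations and admissible $x$. Without the constraints this is a multiple of the Gaussian width of $\mathcal X$. The constraints require $x$ to be known within distance $\sqrt{1-q}$ by time $\xi'(q)$.

## 4 Theoretical Analysis

All limits are taken as $N\to\infty$ and are uniform over $\mathcal X$. The proofs are in the Appendix.

### 4.1 Inner-loop

**Proposition 1:** *Fix $k\ge1$, $L$ and $\epsilon>0$. If $T/N^k\to\infty$, then Algorithm 1 can be run with $T$ noisy evaluations so that $f(x)/\sqrt N\ge\mathrm{Sub}_k(L)-\epsilon$ with probability tending to one. In particular, $\mathrm{Val}_{\rm pt}(T)\ge\mathrm{Sub}_k(L)-o(1)$.*

### 4.2 Outer-loop

**Theorem 1:** *For every $k\ge1$ and $\epsilon>0$ there is $L=L(\xi,k,\epsilon)$ with the following property. If $T/N^k\to\infty$ and $T=o((N/\log N)^{k+1})$, then for all large $N$ and every domain,*

$$\mathrm{Sub}_k(L)-\epsilon\le\mathrm{Val}_{\rm pt}(T)\le\mathrm{Val}_{\rm lin}(T)\le\mathrm{Sub}_k(L)+\epsilon .$$

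For non-integer $\alpha>1$, the optimal value at budget $N^\alpha$ therefore depends asymptotically only on $\lfloor\alpha\rfloor$. No algorithm exceeds it by a fixed margin with non-vanishing probability. Otherwise we could run it alongside Algorithm 1, keep the better output, and contradict the upper bound.

A bounded number of directions is thus enough, but the directions have to be learnt. On the unit sphere of a bounded-dimensional subspace drawn independently of $f$, the expected maximum is only $O(1)$.

The next result shows that a jump can occur at each exponent $k+1$.

**Proposition 2:** *If $c_{k+1}>0$, there are domains $\mathcal X_N$ and $\Delta>0$ such that $\mathrm{Sub}_{k+1}(0)\ge\mathrm{Sub}_k(L)+\Delta$ for every fixed $L$ and all large $N$.*

### 4.3 The First Plateau

**Theorem 2:** *If $T/N\to\infty$ and $T=o(N^2/\log^2N)$, then both $\mathrm{Val}_{\rm pt}(T)$ and $\mathrm{Val}_{\rm lin}(T)$ equal $\mathrm W(\mathcal X)+o(1)$.*

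For a step function $\zeta\ge0$ on $[0,1]$, let $\Psi_\zeta$ solve

$$\partial_q\Psi+\tfrac12\xi''(q)\big(\partial_{yy}\Psi+\zeta(q)(\partial_y\Psi)^2\big)=0,\qquad\Psi(1,y)=|y|.$$

With $Z$ standard normal, put

$$\mathsf P(\zeta)=\mathbb E\Psi_\zeta\big(0,\sqrt{\xi'(0)}Z\big)-\tfrac12\int_0^1q\,\xi''(q)\zeta(q)\,dq,\qquad\mathrm{ALG}=\inf_\zeta\mathsf P(\zeta).$$

This is the threshold of El Alaoui et al. (2021), here with a Gaussian external field.

**Corollary 1:** *For $\mathcal X=\{\pm N^{-1/2}\}^N$ and $T$ as in Theorem 2, both values converge to $\mathrm{ALG}$.*

In particular, $o(N/\log^2N)$ full gradients do not suffice to beat ALG, however they are processed. The corollary needs no stability of the algorithm, no evenness of $\xi$ and no minimiser of $\mathsf P$.

**Corollary 2:** *Let $\mathcal X$ be the set of unit vectors in a closed convex cone $\mathcal K$, and let $d_{\mathcal K}=\mathbb E|\mathrm{proj}_{\mathcal K}b|^2$. If $\xi''(1)\le\xi'(1)$ and $T/N\to\infty$, then*

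$$\mathrm{Val}_{\rm pt}(T)=\sqrt{\xi'(1)d_{\mathcal K}/N}+o(1)=\mathbb E\max_{\mathcal X}f/\sqrt N+o(1).$$

Here $d_{\mathcal K}$ is the statistical dimension (Amelunxen et al., 2014). For the SE prior the condition reads $\ell\ge1$. In that range, any superlinear budget reaches the global optimum over unit-norm positive definite kernels up to $o(\sqrt N)$, for every hyperkernel.

## 5 Conclusion

Under an isotropic prior, a polynomial budget determines how many derivatives the optimiser can use, and finitely many well-chosen directions then suffice. This holds on every domain.

The results have four limitations. They are averages under the prior. Their error is $o(\sqrt N)$, so they are informative for domains whose Gaussian width has order $\sqrt N$. They count queries and do not bound computation. Finally, they leave open the transition windows near $T=N^k$.

## A Appendix

### A.1 Standard Results

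We use Gaussian and spherical concentration, together with the following facts.

**(S1)** Let $M$ be the largest injective norm of $D^jf(x)$ over $j\le k+2$ and $|x|\le1$. Then $\mathbb EM^2\le CN$, and $M\le C\sqrt N$ with probability $1-o(1)$ (Huang and Sellke, 2021, Proposition 2.3). Define

$$R(y,y')=\Phi(y')-\sum_{j\le k}\frac1{j!}D^j\Phi(y)[(y'-y)^{\otimes j}].$$

On the unit ball, $\langle g,R(y,y')\rangle$ is $CM$-Lipschitz and has absolute value at most $M|y-y'|^{k+1}$. Also $(f-f_V)(x)=\langle g,R(\pi_Vx,x)\rangle$.

**(S2)** A law at relative entropy $h$ from a standard Gaussian can be mapped onto that Gaussian with mean squared displacement at most $2h$. In dimension one the monotone map does this (Talagrand, 1996).

**(S3)** For $d_1\times d_2$ matrices $S_a$, we have $\mathbb E\|\sum_ab_aS_a\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max(\|\sum S_aS_a^\top\|,\|\sum S_a^\top S_a\|)$ (Tropp, 2015, Theorem 4.1.1).

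**(S4)** Let $X_t$ be i.i.d. and centred, with $\|X_t\|_p=O(p^{m/2})$ for a fixed $m\ge2$. Then $\|\sum_{t\le n}X_t\|_p=O(\sqrt{pn}+p^{m/2})$ for $p\ge2$ (a consequence of Latała, 1997).

**(S5)** Let $Z,Z'$ be centred Gaussian vectors with $\mathbb E(Z_w-Z_{w'})^2\le\mathbb E(Z'_w-Z'_{w'})^2$ for all indices. Then $\mathbb E\max(Z+\varphi)\le\mathbb E\max(Z'+\varphi)$ for every vector $\varphi$ (Sudakov–Fernique; see Chatterjee, 2005). By Kantorovich duality, the maximum of $\mathbb EZ_w$ over couplings with a random index $w\sim\mu$ is $\inf_\varphi[\mathbb E\max(Z+\varphi)-\int\varphi\,d\mu]$. This maximum is therefore at least as large for $Z'$ as for $Z$.

**(S6)** If orthonormal vectors $\psi_s$ are chosen from the earlier values $\langle g,\psi_{s'}\rangle$ and independent data, those values are i.i.d. standard normal. Conversely, if $(\psi_s)$ is a predictable orthonormal basis and each $\theta_s$ is standard normal given the past, then $\sum_s\theta_s\psi_s$ is standard Gaussian. Both statements follow by successive conditioning, the second applied to the characteristic function.

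We argue along an arbitrary sequence of domains, with parameters that do not depend on the sequence. This gives uniformity.

### A.2 Proof of Proposition 1

**Inner-loop.** Condition on $f$, with $M\le C\sqrt N$. Fix a small $r>0$ and a point $|z|\le1-kr$. One query estimates $f(z)$ within $o(\sqrt N)$.

For $1\le j\le k$, draw independent uniform unit vectors $v_1,\dots,v_j$. Let $A$ be the noisy value at $z+r\sum_lv_l$ minus an independent copy of this quantity. Apply the divergence theorem $j$ times, as Flaxman et al. (2005) do for $j=1$. This gives

$$(N/r)^j\,\mathbb E[A\,v_1\otimes\dots\otimes v_j]=\mathbb E\,D^jf\Big(z+r\sum_lv_l'\Big),$$

where the $v'_l$ are uniform in the ball. The right side is within $Cr\sqrt N$ of $D^jf(z)$ in injective norm.

The variable $A$ is $O(1)$-subgaussian, and so is $\sqrt N\langle v_l,u\rangle$ for every unit $u$. Average $n$ copies of the estimator, and apply (S4) with $p=N$ and $m=j+1$ over a net of $e^{CN}$ tuples of unit vectors. The expected sampling error in injective norm is at most

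$$Cr^{-j}\sqrt N\big(\sqrt{N^j/n}+N^j/n\big).$$

This is $o(\sqrt N)$ when $n\gg N^k$.

Do this at each point of an $r$-net of $\{z\in V:|z|\le1-kr\}$, which has bounded size. Combine the resulting expansions by a partition of unity. For any fixed $\eta>0$, a small enough $r$ gives $\sup_{\mathcal X}|\hat f-f_V|\le\eta\sqrt N$ in all rounds, with probability $1-o(1)$.

**Outer-loop.** Extra information cannot hurt, so we may restrict the player to unit directions $z\perp V$. The function $Q_n$ is 1-Lipschitz in $u$ for the supremum norm.

It is also $C\sqrt N$-Lipschitz in $z$. To see this, take a rotation $O$ fixing $V$ with $Oz=z'$ and $\|O-I\|=|z-z'|$. Apply a strategy starting with $z$ to the field $f\circ O$, and keep its output $x$. This is a strategy starting with $z'$, and by (S1) it loses at most $C\sqrt N|z-z'|$.

First run Algorithm 1 with the exact $f_V$, using an $\epsilon'$-net of size at most $(3/\epsilon')^N$ in the last step. A spherical cap of radius $\epsilon'$ has measure at least $(\epsilon'/3)^N$. So for large fixed $\beta$, every draw is within $C\epsilon'\sqrt N$ of optimal, except with exponentially small probability.

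The continuation value is $C$-Lipschitz in each newly revealed Gaussian block. The final error $(f-f_V)(x)$ is conditionally Gaussian with bounded variance. For small $\epsilon'$, concentration therefore gives $f(x)/\sqrt N\ge\mathrm{Sub}_k(L)-\epsilon$ with probability at least $1-e^{-cN}$, for some $c>0$.

Now use the estimates. When they are accurate, each sampling density changes by a factor of at most $e^{2\beta\eta N}$. Comparing the two procedures conditionally on $f$ bounds the failure probability by

$$e^{2(L+1)\beta\eta N}e^{-cN}+o(1).$$

Choose $\eta$ small. The claim in expectation follows from (S1). This transfer uses the stability of the exponential mechanism (McSherry and Talwar, 2007). ■

### A.3 Proof of Theorem 1

Only the upper bound remains. Lemmas 1–3 hold for all $k\ge1$. We complete the proof here for $k\ge2$, and in Appendix A.4 for $k=1$.

We may assume that $\xi$ is a polynomial. By (S5), the terms of degree above $\bar p$ have expected maximum at most $(N\sum_{p>\bar p}pc_p)^{1/2}$. We give those terms to the algorithm for free, and the subspace player ignores them. Fixing the algorithm's randomness, we may also assume that its output $x$ is a function of its $T$ answers.

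For nested subspaces $V_0\subseteq V_1\subseteq\cdots$, put $P_i=P_{V_i}$, $P_{-1}=0$ and $D_i=P_i-P_{i-1}$.

**Lemma 1:** *Let $s_0,\dots,s_L$ be random states, each determining its predecessors, and let $x\in\mathcal X$ be random. For $i<L$, suppose that $s_i$ determines $V_i$, and that each $V_i$ adds at most one dimension, starting from $\{0\}$. Suppose that $\hat g_i$ is standard Gaussian on the range of $D_i$, given $s_i$. Then*

$$\sqrt N\,\mathrm{Sub}_k(L)\ge\sum_{i<L}\mathbb E\big\langle\hat g_i,\mathbb E[\Phi(x)\mid s_{i+1}]\big\rangle .$$

**Proof:** The player draws $s_0$. Holding $s_i$, the player opens $V_i$ and receives a new block of the actual field. This block has the conditional law of $\hat g_i$. The player draws $s_{i+1}$ from its law given $(s_i,\hat g_i)$, using the received block as $\hat g_i$. Finally the player draws $x$ given $s_L$.

The laws of $(s_{i+1},\hat g_i)$ and $(s_L,x)$ are reproduced. In the player's process, block $i$ is independent of $x$ given $s_{i+1}$. The unseen part of the field contributes zero. ■

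The next lemma says that $n^j$ measurements of $u^{\otimes j}$ are controlled by a seminorm of Gaussian mean about $\sqrt n$.

**Lemma 2:** *Let $n\ge1$, and let $S$ be a linear map on $(\mathbb R^N)^{\otimes j}$ with $\|S\|\le1$ and $\|S\|_{\rm HS}^2\le n^j$. There is a seminorm $p$ on $\mathbb R^N$ with*

$$|Su^{\otimes j}|\le p(u)|u|^{j-1},\qquad p(u)\le j|u|,\qquad\mathbb Ep(b)\le C_j\sqrt{n\log N}.$$

**Proof:** For $j=1$, take $p(u)=|Su|$. For $j>1$, put $S_a=S(\cdot\otimes e_a)$. Let $E$ project onto the eigenspaces of $\sum_aS_a^\top S_a$ with eigenvalue above $n$. The trace of this sum is at most $n^j$, so $E$ has rank at most $n^{j-1}$. Induction gives a seminorm $p_E$ for $E$. Set

$$p(u)=\Big\|\sum_au_aS_a(I-E)\Big\|+p_E(u).$$

The first two claims follow by splitting $u^{\otimes(j-1)}$ with $E$ and using $\|S\|\le1$. For the third, apply (S3) to the matrices $S_a(I-E)$. Their two variance parameters are at most $\|SS^\top\|\le1$ and $n$, and we may take $d_1,d_2\le N^j$. ■

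**An observer.** We follow the algorithm through an observer who receives weak Gaussian hints about its output. This device comes from stochastic localisation (Eldan, 2018; El Alaoui and Montanari, 2022).

Fix $\delta,\varepsilon\in(0,1/2)$ and $L$. Define $n$ by

$$n^{k+1}=T+\max_{\dim V\le L+1}\dim J(V)=T+O(N^k).$$

Then $n\log N=o(N)$. Choose $\lambda$ and an integer $m\to\infty$ with $n\log N=o(\lambda)$ and $m\lambda=o(N)$. A *hint* is $x+b/\sqrt\lambda$ with fresh noise $b$.

The *current mean* is the conditional expectation of $x$ given everything revealed so far. To *settle* is to reveal a deterministic number of hints, fewer than $m$, such that one more hint would move the current mean by at most $1/m$ in mean square. Such a number exists because the current mean is a martingale in the unit ball.

Let $\mathcal F_0$ be the information obtained by settling. Given $\mathcal F_i$, put $x_i=\mathbb E[x\mid\mathcal F_i]$. Let $z_i$ be its nearest point in a fixed $\varepsilon$-net of the ball, of size at most $(3/\varepsilon)^N$. Put $V_i=\mathrm{span}(z_0,\dots,z_i)$. Stage $i$ produces $\mathcal F_{i+1}$ as follows.

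1. Reveal one hint $y_i$.
2. Reveal $P_ig$.
3. While the current mean is within $\delta$ of $x_i$ and answers remain, reveal the algorithm's next answer.
4. Settle.

Put $s_i=(z_0,\dots,z_i,P_{i-1}g)$, which is $\mathcal F_i$-measurable.

**Lemma 3:** *As $N\to\infty$, the following hold for indices up to $L$.*

*(a) $\sum_i\mathbb E|x_{i+1}-x_i|^2\le1$, and $\mathbb P(x_i\ne x)\le1/(i\delta^2)$.*

*(b) Let $v=x-x_i$, or $v=x_j-x_i$ with $j\ge i$. For fixed $p\ge1$, $\mathbb E\langle e,v^{\otimes p}\rangle^2\to0$ uniformly over $\mathcal F_i$-measurable unit tensors $e$.*

*(c) With probability $1-o(1)$, $|\langle g,R(x_i,x_{i+1})\rangle|\le C\sqrt{\delta N}$.*

*(d) We can write $g=P_{i-1}g+g_i+a_i+a_i'$, where $g_i$ is standard Gaussian on $\ker P_{i-1}$ given $s_i$, the vector $a_i$ is $\mathcal F_i$-measurable, $a_0=0$, and*

$$\mathbb E|a_i|^2\le2(i+1)N\log(3/\varepsilon)+o(N),\qquad\mathbb E|a_i'|^2=o(N).$$

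**Proof:** *(a)* The first claim is orthogonality of martingale increments. If $x_i\ne x$, then answers remain, so the current mean left the $\delta$-ball in every earlier stage $l$. By optional stopping, each such exit has probability at most $\mathbb E|x_{l+1}-x_l|^2/\delta^2$. Sum over $l<i$.

*(b)* Let $\Sigma=\mathrm{Cov}(x\mid\mathcal F_i)$. The hint $y_i$ estimates $x$ along the top eigenvector of $\Sigma$ with mean squared error $1/\lambda$. It moves the mean by at most $1/m$ in mean square. Hence $\mathbb E\|\Sigma\|\le1/\lambda+1/m$.

Let $v'$ be a conditionally independent copy of $v$. Since $\mathrm{Cov}(v\mid\mathcal F_i)\preceq\Sigma$, Cauchy–Schwarz gives

$$\mathbb E[\langle e,v^{\otimes p}\rangle^2\mid\mathcal F_i]\le\mathbb E[\langle v,v'\rangle^{2p}\mid\mathcal F_i]^{1/2}\le C_p\|\Sigma\|^{1/2}.$$

For (c) and (d), let $\mathbb Q$ be the law under which every hint is pure noise $b/\sqrt\lambda$. All quantities remain the same functions of the revealed data. Under $\mathbb Q$ the hints are independent of $g$, so (S6) applies. Moreover,

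$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le(L+1)m\lambda/2=o(N).$$

Consequently, events of exponentially small $\mathbb Q$-probability have $\mathbb P$-probability $o(1)$.

*(c)* Let $\Pi_t$ project onto the span of $J(V_i)$ and the first $t$ query vectors. Its rank is at most $n^{k+1}$. The remainder $R(x_i,x_i+u)$ is a finite sum of bounded linear images of $u^{\otimes j}$ with $j\ge k+1$. Lemma 2 therefore gives seminorms $p_t\le C|\cdot|$, of Gaussian mean at most $C\sqrt{n\log N}$, such that

$$|\Pi_tR(x_i,x_i+u)|\le p_t(u)\qquad(|u|\le2).$$

The seminorm $p_t$ is determined by $\mathcal F_i$ and the first $t-1$ answers. The whole family is independent of the noise in $y_i$. By Gaussian concentration, $Z=\max_{t\le T}p_t(x-y_i)$ satisfies

$$\mathbb EZ\le C\sqrt{n\log N/\lambda}=o(1).$$

Let $Z^*$ be the largest conditional expectation of $Z$ along the sequence of revelations. By Doob's inequality, $Z^*\to0$ in probability. At any moment when $y_i$ and $p_t$ are known, Jensen's inequality shows that the current mean $\bar x$ satisfies $p_t(\bar x-y_i)\le Z^*$.

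Now let $t$ be the number of answers revealed by the end of stage $i$. Let $x^-$ be the current mean just before the last answer of this stage. If the stage reveals no answer, take the mean just after step 1. In both cases $p_t$ is already known, and $|x^--x_i|\le\delta$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

$$|\Pi_tR(x_i,x_{i+1})|\le p_t(x_{i+1}-x^-)+p_t(x^--x_i)\le2Z^*+C\delta\le C'\delta. \tag{2}$$

Round $x_i$ and $x_{i+1}$ to a $\delta$-net. This replaces $R(x_i,x_{i+1})$ by a vector $\hat r$ from a fixed set of size at most $(3/\delta)^{2N}$. It preserves Eq. (2) up to the constant, and changes the pairing with $g$ by at most $CM\delta$.

For fixed $r$ and $\mu$, (S6) and optional stopping give

$$\mathbb E_{\mathbb Q}\exp\big(\mu\langle\Pi_tg,r\rangle-\mu^2|\Pi_tr|^2/2\big)=1.$$

Take $\mu=\pm\sqrt N/\delta$ and a union bound. Outside an event of $\mathbb Q$-probability $2e^{-N}$,

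$$|\langle\Pi_tg,\hat r\rangle|\le\sqrt N\,|\Pi_t\hat r|^2/(2\delta)+\delta\sqrt N\,(1+2\log(3/\delta)).$$

Under $\mathbb Q$, the term $\langle(I-\Pi_t)g,\hat r\rangle$ is centred Gaussian with bounded variance, given $\mathcal F_{i+1}$. It exceeds $\delta\sqrt N$ in absolute value with exponentially small probability. Transfer both bounds to $\mathbb P$ and use Eq. (2).

*(d)* Fix a value $c$ of $(z_0,\dots,z_i)$, which fixes $P_{i-1}$. Let $\nu_c$ be the conditional law of $g$ and the hints in $\mathcal F_i$, given $c$.

List the data in a new order. First list those hints and $P_{i-1}g$. Then list the coordinates $\theta_s=\langle g,\psi_s\rangle$, where the $\psi_s$ orthonormalise the projections of the query vectors onto $\ker P_{i-1}$. Complete the $\psi_s$ predictably to a basis of that space. Under $\mathbb Q$ the $\theta_s$ are i.i.d. standard normal.

From this list we can run the observer's procedure until it either disagrees with $c$ or reaches $\mathcal F_i$. This happens at a stopping time $\tau$. On the event $c$, the list up to $\tau$ carries exactly the information $\mathcal F_i$.

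Under $\nu_c$, transform each $\theta_s$ monotonically into a variable $\theta'_s$ that is standard normal given the earlier list. Put

$$g_i=\sum_s\theta_s'\psi_s,\qquad a_i=\sum_{s\le\tau}(\theta_s-\theta'_s)\psi_s,\qquad a'_i=\sum_{s>\tau}(\theta_s-\theta_s')\psi_s .$$

By (S6), $g_i$ has the stated law. The vector $a_i$ is $\mathcal F_i$-measurable, and $\tau=0$ when $i=0$.

By (S2) and the chain rule, $\mathbb E[|a_i|^2\mid c]\le2\mathrm{KL}(\nu_c\|\mathbb Q)$. The average of this relative entropy is at most the entropy of $c$ plus $\mathrm{KL}(\mathbb P\|\mathbb Q)$. After $\tau$, conditioning on $c$ no longer changes the conditional laws. The chain rule therefore gives $\mathbb E|a_i'|^2\le2\mathrm{KL}(\mathbb P\|\mathbb Q)$. ■

*Note:* Parts (b) and (d) remove the bias caused by choosing $V_i$ adaptively. They play the role of uniform concentration in Subag (2018), but use no symmetry of the domain.

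**Completion for $k\ge2$.** Write $\approx$ for equality up to an error that, divided by $\sqrt N$, vanishes as $N\to\infty$ and then $\varepsilon\to0$.

Apply Lemma 1 with $\hat g_i=D_ig_i$. Since $s_{i+1}$ determines $D_ig$, we obtain

$$\mathbb Ef_{V_{L-1}}(x)-\sqrt N\,\mathrm{Sub}_k(L)\le\sum_{i<L}\mathbb E\big\langle D_i(a_i+a_i'),\mathbb E[\Phi(x)\mid s_{i+1}]\big\rangle. \tag{3}$$

The terms $a_i'$ are negligible. Expanding $\Phi$ at $x_i$ and using (b) shows that $\mathbb E[\Phi(x)\mid\mathcal F_i]$ is within $C\varepsilon+o(1)$ of $\Phi(z_i)$ in $L^2$. By Jensen's inequality, so is $\mathbb E[\Phi(x)\mid s_i]$. These errors are negligible against $a_i$, because $\varepsilon\sqrt{\log(3/\varepsilon)}\to0$.

We may therefore replace $s_{i+1}$ by $\mathcal F_{i+1}$ in Eq. (3). As $D_ia_i$ is $\mathcal F_i$-measurable, the term with index $i\ge1$ is

$$\approx\mathbb E\langle D_ia_i,\Phi(z_i)\rangle\approx\mathbb E\langle D_ig,\Phi(z_i)\rangle=\mathbb E(f-f_{V_{i-1}})(z_i)\approx\mathbb E\langle g,R(x_{i-1},x_i)\rangle .$$

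The second step uses $\mathbb E[g_i\mid s_i]=0$. The last uses (S1) and the bound $|\pi_{V_{i-1}}z_i-x_{i-1}|\le2\varepsilon+o(1)$ in probability, which follows from (b). The term with index $0$ is negligible because $a_0=0$.

Put $u=x_i-x_{i-1}$. Since $k\ge2$, (S1) and (c) give, with probability $1-o(1)$,

$$|\langle g,R(x_{i-1},x_i)\rangle|\le C\sqrt N\min(\sqrt\delta,|u|^3)\le C\sqrt N\,\delta^{1/6}|u|^2 .$$

Sum using (a). Also, $|f(x)-f_{V_{L-1}}(x)|\le CM\varepsilon$ whenever $x_{L-1}=x$. Altogether,

$$\limsup_N\,[\mathrm{Val}_{\rm lin}(T)-\mathrm{Sub}_k(L)]\le C\delta^{1/6}+C((L-1)\delta^2)^{-1/2}.$$

Choose $\delta$ small and then $L$ large. ■

### A.4 Proof of Theorem 2

We first show that the deadlines tolerate small violations.

**Lemma 4:** *Let $1/n\le\eta\le1$ and let $x\in\mathcal X$ be random. Suppose that $z_i$ is $\mathcal B_{\xi'(i/n)+\eta}$-measurable for $0\le i\le n$. Suppose also that, with probability at least $1-\eta$, $|x-z_i|^2\le1-i/n+\eta$ for all $i$. Then $\mathrm W\ge\mathbb E\langle B_{\xi'(1)},x\rangle/\sqrt N-C\sqrt\eta$.*

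**Proof:** Intersect $\mathcal X$ successively with these balls. If an intersection becomes empty, choose $x'$ in the preceding one and replace the current and later centres by $x'$. Otherwise choose $x'$ in the final intersection. Then $x'$ always lies in all the balls, and $|x'-x|\le2\sqrt\eta$ with probability at least $1-\eta$.

Restart the Brownian motion at time $(1+2\xi''(1))\eta$, keeping the earlier information. For $q<1-2\eta$, announce the centre with index $\lceil n(q+\eta)\rceil$. For larger $q$, announce $x'$. This makes $x'$ admissible. Changing the point and shifting time each cost at most $C\sqrt{\eta N}$. ■

By Lemma 4, truncating $\xi$ at a high degree changes $\mathrm W$ by an arbitrarily small amount. We again take $\xi$ to be a polynomial, and set $k=1$. Together with Proposition 1, the next two lemmas prove Theorem 2 and the case $k=1$ of Theorem 1.

**Lemma 5:** *For fixed $n\ge2$, $\mathrm{Sub}_1(n+1)\ge\mathrm W-Cn^{-1/2}-o(1)$.*

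**Proof:** Take an admissible $x$. Let $V_i=\mathrm{span}(z_{1/n},\dots,z_{i/n})$ and $V_0=\{0\}$, so that $|\pi_{V_i}x|^2\ge i/n$. Let $e_1,\dots,e_n$ be the Gram–Schmidt vectors, with $e_i=0$ when no dimension is added.

Round $(\langle x,e_i\rangle)_i$ towards zero to a vector $\chi$ in a fixed finite grid, with Euclidean error at most $n^{-2}$. Put

$$y_i=\sum_{l\le i}\chi_le_l,\qquad t_{-1}=2\xi''(1)/n,\qquad t_i=t_{-1}+\xi'(|y_i|^2),\qquad\Delta_i=t_i-t_{i-1}.$$

These times depend only on $\chi$, and $t_{i-1}\ge\xi'(i/n)$ for $i\ge1$.

Let $s_i$ consist of $\chi$, the centres defining $V_{\min(i,n)}$, and the increments $B_{t_l}-B_{t_{l-1}}$ with $l<i$. For deterministic times, the next increment is independent of those centres and increments. Conditioning on $\chi$ costs relative entropy $O(1)$ on average. By (S2), there is a function $h_i$ of $s_{i+1}$ that has law $\mathcal N(0,\Delta_iI)$ given $s_i$ and is within $O(1)$ of $B_{t_i}-B_{t_{i-1}}$ in $L^2$.

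For $w\perp V_i$, put $G_iw=D\Phi(y_i)w-D\Phi(y_{i-1})w$, omitting the second term when $i=0$. The map $G_i$ takes values in the range of $D_i$, and

$$|G_iw|^2=\Delta_i|w|^2,\qquad G_i^\top\Phi(y_i+w)=\Delta_iw.$$

Define $\hat g_i$ as $\Delta_i^{-1}G_i\pi_{V_i^\perp}h_i$ plus an independent standard Gaussian on the rest of the range of $D_i$. Omit the first term if $\Delta_i=0$.

We have $|\pi_{V_i}x-y_i|\le n^{-2}$ and $\mathbb E|\pi_{V_i}h_i|=O(1)$. The $i$-th term in Lemma 1 is therefore $\mathbb E\langle h_i,x\rangle$, up to an error $Cn^{-2}\sqrt N+O(1)$. The Brownian increments sum to $B_{t_n}-B_{t_{-1}}$, which is within $C\sqrt{N/n}$ of $B_{\xi'(1)}$ in $L^2$. ■

**Lemma 6:** *If $T=o(N^2/\log^2N)$, then $\mathrm{Val}_{\rm lin}(T)\le\mathrm W+o(1)$.*

**Proof:** Fix a small $\eta$ with $1/\eta$ an integer. Use the observer of Appendix A.3, with $\sqrt\delta\le\eta^{1+1/\eta}$ and $L\ge1/(\eta\delta^2)$. Write $o_\varepsilon$ for errors that vanish in probability as $N\to\infty$ and then $\varepsilon\to0$. The second-moment bounds in (S1) and Lemma 3(d) let us take their expectations.

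*Step 1: blocks.* Round $|x_0|^2$ and each $|x_{l+1}-x_l|^2$ down to a multiple of $\varepsilon$. The resulting profile $\chi$ takes boundedly many values. Call the rounded squared increments *lengths*, and let $q_i$ be the rounded $|x_0|^2$ plus the first $i$ lengths. By Lemma 3(b),

$$|x_i|^2=q_i+o_\varepsilon,\qquad|x_j-x_i|^2=q_j-q_i+o_\varepsilon,\qquad|x-z_j|^2=1-q_j+o_\varepsilon. \tag{4}$$

Profiles with $q_L>1+\eta$ have probability $o(1)$, and we disregard them.

For each remaining profile, choose $\nu\in\{1,\dots,1/\eta\}$ such that the lengths in $(\eta^{\nu+1},\eta^\nu]$ sum to at most $2\eta$. Each step of length above $\eta^\nu$ forms a *long block*. Cut the runs of other steps greedily into *short blocks* of total length at most $2\eta$. There are at most $C\eta^{-\nu}$ blocks.

The last steps of all short blocks then have total length at most

$$C\eta^{-\nu}\eta^{\nu+1}+2\eta\le C\eta. \tag{5}$$

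*Step 2: the gain on a block.* Consider a block from $i$ to $j$, and put $v=x_j-x_i$. Let $\iota=1$ if the block is short and $\iota=0$ if it is long. Replace $f(x_j)-f(x_i)$ by

$$Df(x_i)v+\tfrac\iota2D^2f(x_i)[v,v].$$

By Lemma 3(c) on long blocks and the third-derivative bound on short blocks, the total error is at most $C\sqrt{\eta N}$, up to $o_\varepsilon\sqrt N$.

Let $w$ be $\pi_{V_i^\perp}z_j$ rescaled to squared norm $q_j-q_i$, choosing any direction in $V_i^\perp$ if the projection vanishes. Then $|w-v|=o_\varepsilon$. Up to $o_\varepsilon\sqrt N$, the expression above equals $\langle g,\Lambda(w)\rangle$, where

$$\Lambda(w)=D\Phi(z_i)w+\tfrac\iota2D^2\Phi(z_i)[w,w].$$

Split $g$ by Lemma 3(d). The part $P_{i-1}g$ contributes $\langle\nabla f(\pi_{V_{i-1}}z_i),w\rangle$, or zero when $i=0$. This gradient and $a_i$ are $\mathcal F_i$-measurable and have norm of order $\sqrt N$. By Lemma 3(b), both contribute $o_\varepsilon\sqrt N$; the rounding errors are $O(\sqrt{L\varepsilon})$ and absorb the logarithm in Lemma 3(d). The part $a_i'$ is negligible as well. Only $\langle g_i,\Lambda(w)\rangle$ remains.

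*Step 3: comparison with a linear field.* Condition on $(\chi,z_0,\dots,z_i)$. Since $\chi$ has bounded entropy, (S2) lets us replace $g_i$ by an exactly Gaussian vector at cost $O(1)$. On $V_i^\perp$, the resulting process has covariance

$$\big[\xi'(|z_i|^2)-\xi'(|\pi_{V_{i-1}}z_i|^2)\big]\langle w,w'\rangle+\tfrac\iota2\xi''(|z_i|^2)\langle w,w'\rangle^2 ,$$

where the subtracted term is absent for $i=0$. With the convention $\xi'(q_{-1})=0$, set

$$\Delta=\xi'(q_i)-\xi'(q_{i-1})+\iota\,\big(\xi'(q_j)-\xi'(q_i)\big).$$

On the sphere $|w|^2=q_j-q_i$, the increment variances are at most $(\Delta+o_\varepsilon)|w-w'|^2$, by convexity of $\xi'$.

The vector $w$ takes finitely many values. By (S5), we can couple it with a vector $h$, which is $\mathcal N(0,\Delta I)$ given $(\chi,z_0,\dots,z_i)$, so that

$$\mathbb E\langle g_i,\Lambda(w)\rangle\le\mathbb E\langle h,w\rangle+o_\varepsilon\sqrt N.$$

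Take $h$ conditionally independent of everything else given $(\chi,z_0,\dots,z_j)$. Then $\mathbb E\langle h,z_i\rangle=0$. Also $\mathbb E\langle h,x-z_j\rangle=o_\varepsilon\sqrt N$: for each value of $\chi$, apply Lemma 3(b) at index $j$ to the direction of $\mathbb E[h\mid\chi,z_0,\dots,z_j]$. Thus we may replace $\langle h,w\rangle$ by $\langle h,x\rangle$.

By Lemma 3(d), $f(x_0)=o_\varepsilon\sqrt N$. By Lemma 3(a), $\mathbb P(x_L\ne x)\le\eta$. Summing over blocks gives

$$\mathbb Ef(x)\le\mathbb E\Big\langle\sum_{\rm blocks}h,\ x\Big\rangle+(C\sqrt\eta+o_\varepsilon)\sqrt N. \tag{6}$$

*Step 4: the deadlines.* Draw $(\chi,z_0)$ at time zero. For each block in turn, run a Brownian motion for time $\Delta$ and use its increment as $h$. Then draw $z_{i+1},\dots,z_j$ from their law given $(\chi,z_0,\dots,z_i,h)$. After the last block, draw $x$ given $(\chi,z_0,\dots,z_L)$ and continue the Brownian motion independently. This reproduces the expectation on the right of Eq. (6).

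Only the last steps of short blocks are counted twice in the durations $\Delta$. By Eq. (5), the block from $i$ to $j$ ends by time $\xi'(q_i)+C\eta$.

For $q\le q_0$, announce $z_0$. For $q>q_0$, announce the endpoint $z_j$ of the last block with $q_i<q$. It is known by time $\xi'(q)+C\eta$, and either $q_j\ge q$ or $j=L$. By Eq. (4), all these announcements satisfy $|x-z_j|^2\le1-q+\eta$ with probability at least $1-2\eta$, for small $\varepsilon$ and large $N$.

The last block ends by time $\xi'(1)+C\eta$. So replacing $\sum h$ by $B_{\xi'(1)}$ in Eq. (6) costs at most $C\sqrt{\eta N}$. Apply Lemma 4 and let $\eta\to0$. ■

### A.5 Proof of Proposition 2

The constant term of $f$ does not affect the values, so assume $c_0=0$. Put $A_k=\sum_{p\le k}c_p$ and fix a small $\rho>0$. For some $c=c(\rho)>0$, a random choice gives a set $\mathcal X$ of $\lfloor e^{cN}\rfloor$ unit vectors with pairwise inner products at most $\rho^2/8$ in absolute value.

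Comparison with independent Gaussians by (S5) gives

$$\mathrm{Sub}_{k+1}(0)\ge\sqrt{2c(A_{k+1}-C\rho^2)}-o(1).$$

If a unit vector has inner product at least $\rho/2$ with $m$ points of $\mathcal X$, then $m^2\rho^2/4\le m+m^2\rho^2/8$. Hence $m\le8/\rho^2$. Say that $V$ *exposes* $x$ if $|\pi_Vx|\ge\rho$. Taking a net of the unit sphere of $V$ shows that a subspace of dimension at most $L$ exposes $O(1)$ points.

For a search of order $k$, split $f_{V_L}(x)=\sum_i\langle D_ig,\Phi(x)\rangle$ according to whether $V_i$ exposes $x$. The exposed terms have expected maximum $O(1)$ over $x$. The others form a martingale with conditionally Gaussian increments and total variance at most $A_k+C\rho^2$. A union bound gives

$$\mathrm{Sub}_k(L)\le\sqrt{2c(A_k+C\rho^2)}+o(1).$$

Choose $\rho$ small. ■

### A.6 Proof of Corollary 1

The case $\xi''\equiv0$ is immediate, so assume $\xi''>0$ on $(0,1]$. Let $Y_q$ be a scalar Brownian motion at time $\xi'(q)$, and let $m_q\in[-1,1]$ be a martingale in its filtration. Put $X_q=Y_q+\int_0^q\xi''\zeta m$. Itô's formula and the inequality $am-a^2/2\le m^2/2$ give

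$$\mathbb E\Psi_\zeta(0,Y_0)\ge\mathbb E|X_1|-\tfrac12\int_0^1\xi''\zeta\,\mathbb Em_q^2\,dq.$$

Using $|X_1|\ge X_1m_1$ and the martingale property, we obtain

$$\mathbb EY_1m_1+\tfrac12\int_0^1\xi''\zeta\,(\mathbb Em_q^2-q)\,dq\le\mathsf P(\zeta). \tag{7}$$

Equality holds for the feedback martingale $m_q=\partial_y\Psi_\zeta(q,X_q)$, which has $m_1=\mathrm{sign}\,X_1$. This is the verification argument of Auffinger and Chen (2015), as used by El Alaoui et al. (2021).

For admissible $x$, apply Eq. (7) to each coordinate of $\sqrt N\,\mathbb E[x\mid\mathcal B_{\xi'(q)}]$. The deadlines imply that the average of $\mathbb Em_q^2$ over the coordinates is at least $q$. Hence $\mathrm W\le\mathrm{ALG}$.

For the converse, fix $n$. To each scalar martingale with $m_1\in\{\pm1\}$, associate the vector

$$\Big(\mathbb EY_1m_1,\ \Big(\tfrac12\int_{(i-1)/n}^{i/n}\xi''(q)(\mathbb Em_q^2-q)\,dq\Big)_{i\le n}\Big).$$

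The set of vectors lying coordinatewise below one of these is convex, since strategies can be mixed at time zero.

Its closure contains $(\mathrm{ALG},0)$. Otherwise a non-negative linear functional would strictly separate them. A positive first coefficient contradicts the equality case of Eq. (7). A zero first coefficient is ruled out by the constant martingale $m\equiv1$.

Since $\mathbb Em_q^2$ is non-decreasing, some strategy has value at least $\mathrm{ALG}-1/n$ and satisfies $\mathbb Em_{i/n}^2\ge(i-2)/n$ for all $i$. Run it independently in the $N$ coordinates, and announce the conditional means. The law of large numbers verifies the hypotheses of Lemma 4 with $\eta=3/n$. Let $n\to\infty$ and apply Theorem 2. ■

### A.7 Proof of Corollary 2

Write $A=\xi'(1)$ and $d=d_{\mathcal K}$. By (S5), $\mathbb E\max_{\mathcal X}f\le\sqrt{Ad}$. This proves the claim when $d=o(N)$, so assume $d\to\infty$. We may also reduce $T$ to the range of Theorem 2.

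Let $F=\mathrm{proj}_{\mathcal K}(B_A)$. The Jacobian $H$ of the projection is symmetric and satisfies $0\preceq H\preceq I$. Gaussian integration by parts gives $\mathbb E\|H\|_{\rm HS}^2\le\mathbb E\,\mathrm{tr}H=d$. By the Poincaré inequality,

$$\mathbb E\big|F-\mathbb E[F\mid\mathcal B_{\xi'(q)}]\big|^2\le(A-\xi'(q))\,d\le\xi''(1)(1-q)d\le(1-q)Ad .$$

Both $|F|$ and the norm on the left are $O(1)$-Lipschitz functions of Gaussian vectors, so they concentrate. Take $x=F/|F|$, choosing any point of $\mathcal X$ if $F=0$. Announce $\mathbb E[F\mid\mathcal B_{\xi'(q)}]/\sqrt{Ad}$.

Lemma 4 applies for every fixed $\eta$ and all large $N$. Moreover, $\mathbb E\langle B_A,x\rangle=\mathbb E|F|+o(\sqrt N)=\sqrt{Ad}+o(\sqrt N)$. Theorem 2 completes the proof. ■
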